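# One optimizer speed for all long horizons: saturated control by interconnection of nonsingular linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preuster, Gernandt and Schaller realize model predictive control by coupling a plant to the primal–dual gradient flow of a control-constrained optimal control problem. We ask when one speed of this flow gives global stability for all long prediction horizons. We answer the question for stabilizable linear plants with invertible system matrix, positive definite quadratic cost and box constraints. At every sufficiently high fixed speed, the closed loop is globally asymptotically stable for all long horizons if the plant is port-Hamiltonian. Otherwise it has unbounded solutions for all long horizons. Stability is not a consequence of time-scale separation: for plants with undamped modes, the global convergence rate of the optimizer tends to zero as the horizon grows. The proof shows instead that at large amplitudes the optimizer averages to a monotone feedback, which in general differs from the optimal one.

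## 1. Introduction

Model predictive control (MPC) computes a feedback by solving an optimal control problem on a prediction horizon $[0,T]$. When there is no time to solve this problem exactly, the algorithm runs alongside the plant and becomes part of the closed loop. The usual analysis then requires the algorithm to converge quickly compared with the plant [3, 12, 14, 18]. Other approaches impose a dissipativity condition [17] or enforce a cost decrease by means of a shifted warm start [6].

We study the controller of Preuster, Gernandt and Schaller [15], which builds on [8]. For the plant $\dot x_p=Ax_p+Bu_p$ and the stage cost $\frac12x^\top Qx+\frac\alpha2|u|^2$, it reads
$$
\begin{aligned}
\varepsilon\partial_tx&=\partial_\tau\lambda+A^\top\lambda-Qx, & \lambda(t,0)&=\lambda_0(t),\quad \lambda(t,T)=0,\\
\varepsilon\partial_t\lambda&=\partial_\tau x-Ax-B\Pi(B^\top\lambda/\alpha), & u_p&=\Pi(B^\top\lambda_0/\alpha),\\
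\varepsilon\dot\lambda_0&=x(t,0)-x_p.
\end{aligned}
$$
Here $\tau\in[0,T]$ is the prediction time, $\Pi$ projects onto the admissible inputs, and $1/\varepsilon$ is the optimizer speed. Theorem 5.4 of [15], which also admits nonlinear plants, gives local stability for small $\varepsilon$ if exact MPC has a suitable Lyapunov function. It gives global stability under further hypotheses. The subsequent papers [11, 19] study the convergence of related flows for a fixed initial state and horizon.

The two design parameters work against each other. There is no terminal cost, so a long horizon is desirable, but a long horizon slows the flow down. If $A$ has an imaginary eigenvalue, the threshold for $\varepsilon$ obtained in [15] is $O(T^{-4})$, and the hypotheses of the global statement cannot hold. Moreover, the global convergence rate of the flow is $O(1/(\varepsilon T^2))$. These facts are verified in Section 6. They lead to our question:

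*For which plants does one high optimizer speed give global asymptotic stability for all sufficiently long horizons?*

Global statements are delicate even for exact MPC. Without terminal conditions, the standard results choose the horizon according to a compact set of initial states [1]. A fixed horizon suffices for neutrally stable plants if a special terminal cost is added [20]. In general, global stability of discrete-time linear MPC is undecidable [13]. Every stabilizable plant without exponentially growing modes admits a bounded globally stabilizing feedback [16]. Saturated linear feedback fails for the triple integrator [7], but succeeds for a Jordan block of size two at a nonzero frequency [2].

**Contributions and outline.** We assume that $(A,B)$ is stabilizable, $A$ is invertible, $Q>0$, and the inputs lie in a box around the origin.

First, we prove that every port-Hamiltonian plant in this class is globally stabilized for all $\varepsilon\le\varepsilon^\star$ and $T\ge T^\star$ (Theorem 5.3). The cost need not be related to the Hamiltonian, stability of exact MPC is not assumed, and small bounded nonlinearities are allowed.

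Second, every other plant in the class has unbounded closed-loop solutions when $\varepsilon$ is small and $T$ is large in terms of $\varepsilon$ (Theorem 5.4). The thresholds in both theorems come from compactness arguments and are not explicit.

Third, we determine how the optimizer responds to large oscillations of such plants (Section 4). This rests on the horizon-uniform estimates of Section 3. At small $\varepsilon$, long horizons and very large amplitudes, the optimizer acts as a half-order integrator, with a phase lag of $\pi/4$. Semisimple modes tolerate this lag, and Jordan blocks do not.

## 2. Preliminaries and linear port-Hamiltonian plants

### 2.1. Notation and the closed loop

Let $Q=Q^\top>0$ and $\alpha>0$. Let $\mathbb U\subset\mathbb R^m$ be a compact box with $0$ in its interior, and let $\Pi$ be the projection onto it. Throughout, $T\ge1$, $0<\varepsilon\le1$, and the following holds.

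**Assumption 2.1.** The matrix $A\in\mathbb R^{n\times n}$ is invertible and $(A,B)$ is stabilizable.

Unless stated otherwise, $c,C>0$ depend only on $(A,B,Q,\alpha,\mathbb U)$. We write $a\asymp b$ for $cb\le a\le Cb$, and we suppress sequence indices. Define
$$
\phi(\lambda)=\max_{u\in\mathbb U}\big(\lambda\cdot Bu-\tfrac\alpha2|u|^2\big),\qquad \phi_\infty(\lambda)=\max_{u\in\mathbb U}\lambda\cdot Bu .
$$
The function $\phi$ is convex. Its gradient $\nabla\phi(\lambda)=B\Pi(B^\top\lambda/\alpha)$ is bounded and has a Lipschitz constant $L>0$. Furthermore,
$$
\phi\asymp\min\{|B^\top\lambda|,|B^\top\lambda|^2\},\qquad |\nabla\phi|^2\le2L\phi,\qquad \phi_\infty-C\le\phi\le\lambda\cdot\nabla\phi\le\phi_\infty. \tag{2.1}
$$

Let $\mathcal X=L^2(0,T;\mathbb R^n)$. We write elements of $\mathcal W=\mathcal X\times\mathcal X\times\mathbb R^n$ as $w=(x,p)$ with $p=(\lambda,\lambda_0)$. By [15, Lemma 3.2], the operator $\mathcal Ax=(x'-Ax,x(0))$ with domain $H^1$ is boundedly invertible. Its adjoint is $\mathcal A^*p=-\lambda'-A^\top\lambda$, defined for $\lambda\in H^1$ with $\lambda(0)=\lambda_0$ and $\lambda(T)=0$.

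With $\mathcal S_0w=(-\mathcal A^*p-Qx,\mathcal Ax)$ and $\iota a=(0,0,a)$, the closed loop is
$$
\varepsilon\dot w=\mathcal S_0w-(0,\nabla\phi(\lambda),0)-\iota x_p, \tag{2.2}
$$
$$
\dot x_p=Ax_p+\nabla\phi(\lambda_0)+g(x_p). \tag{2.3}
$$
Here $g$ is a bounded, locally Lipschitz perturbation, and $g=0$ is the nominal case. Solutions are mild solutions. They are unique and exist for all positive times, since $\mathcal S_0$ generates a contraction semigroup and the nonlinear terms are bounded and locally Lipschitz.

By [15, Theorem 3.3], equation (2.2) with $x_p\equiv a$ has a unique steady state $w^\star(a)$. It consists of the optimal state and the Lagrange multiplier of the problem
$$
\vartheta_T(a)=\min\Big\{\int_0^T\tfrac12x^\top Qx+\tfrac\alpha2|u|^2\,d\tau:\ x'=Ax+Bu,\ x(0)=a,\ u\in\mathbb U\Big\}.
$$

### 2.2. Undamped modes and averaging

**Definition 2.2.** The plant is *port-Hamiltonian* if $A=(J-D)H$ with $J=-J^\top$, $D=D^\top\ge0$ and $H=H^\top>0$.

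This is the linear case of [15, Definition 2.1]. It is equivalent to the existence of $H>0$ with $A^\top H+HA\le0$, and hence to $\sup_{t\ge0}\|e^{At}\|<\infty$.

Suppose that the spectrum of $A$ lies in the closed left half-plane and meets the imaginary axis. Let $k$ be the largest size of a Jordan block on that axis. The plant is port-Hamiltonian exactly if $k=1$. Collecting the imaginary blocks of size $k$ gives real coordinates $(z_1,\dots,z_k,x_r)$, with $z_j\in\mathbb R^d$, in which the free motion is
$$
\dot z_j=\Omega z_j+z_{j+1}\quad(z_{k+1}=0),\qquad \dot x_r=A_rx_r. \tag{2.4}
$$
Here $\Omega$ is skew-symmetric and invertible, and $\|e^{A_r\tau}\|\le C(1+\tau)^{k-2}$. Let $V$ embed the coordinate $z_1$ into $\mathbb R^n$, and define $U$ by $U^\top x=z_k$. Then
$$
AV=V\Omega,\qquad U^\top A=\Omega U^\top,\qquad e^{A\tau}=\tfrac{\tau^{k-1}}{(k-1)!}Ve^{\Omega\tau}U^\top+O\big((1+\tau)^{k-2}\big). \tag{2.5}
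$$
For $k=1$ we have $U^\top V=I$.

Let $\mathsf M$ denote the mean over $t\in\mathbb R$ of an almost periodic function. Set
$$
\bar Q=\mathsf M[e^{-\Omega t}V^\top QVe^{\Omega t}],\qquad \bar M=\mathsf M[e^{-\Omega t}U^\top Ue^{\Omega t}],\qquad \psi(\mu)=\mathsf M[\phi_\infty(Ue^{\Omega t}\mu)],
$$
$$
G=\bar Q^{1/2}\bar M\bar Q^{1/2},\qquad P=\bar Q^{1/2}G^{-1/2}\bar Q^{1/2}.
$$
These four matrices are positive definite and commute with $\Omega$. The function $\psi$ is familiar from the asymptotics of reachable sets [5]. It is convex, positively homogeneous and invariant under $e^{\Omega t}$. Since $\phi_\infty(\lambda)\ge c|B^\top\lambda|$, the Hautus test gives $\psi(\mu)\ge c|\mu|$.

By *averaging* we mean the standard fact that, for continuous $F$,
$$
\int_a^bF(e^{\Omega(t+ry)},y)\,dy\to\int_a^b\mathsf M[F(e^{\Omega\,\cdot},y)]\,dy\qquad(r\to\infty),
$$
uniformly in $t$. The same holds with an integrable weight in $y$.

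**Lemma 2.3.** Let $r,a\to\infty$, and let $\mu_0$ and $\beta\ge0$ be continuous on a compact interval. Suppose that a sequence of functions $\lambda_0$ satisfies there
$$
e^{-\Omega rs}U^\top\nabla\phi(\lambda_0(rs))\rightharpoonup\zeta(s)\ \text{ in }L^2,\qquad |a^{-1}\lambda_0(rs)-Ue^{\Omega rs}\mu_0(s)|\le\beta(s)+o(1),
$$
where $o(1)$ tends to zero in measure. Then $\zeta\in\partial\psi(0)$ and $\zeta\cdot\mu_0\ge\psi(\mu_0)-C\beta$ almost everywhere. In particular, $\zeta\in\partial\psi(\mu_0)$ if $\beta=0$.

*Proof.* By (2.1) and homogeneity, every $\hat\lambda\in\mathbb R^n$ satisfies
$$
0\le\phi_\infty(\hat\lambda)-\hat\lambda\cdot\nabla\phi(\lambda_0)\le C\min\{|\hat\lambda|,\ |\hat\lambda-\lambda_0/a|+1/a\}.
$$
Average over subintervals. The left inequality with $\hat\lambda=Ue^{\Omega rs}\nu$ gives $\zeta\cdot\nu\le\psi(\nu)$ for all $\nu$. The right inequality with $\hat\lambda=Ue^{\Omega rs}\mu_0(s)$ gives the second claim. ∎

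## 3. Horizon-uniform estimates for the open-loop primal–dual dynamics

The Lyapunov functional of [15] contains $\mathcal A^{-1}$, whose norm may grow with $T$. We use instead the regularized cross term of Dolbeault, Mouhot and Schmeiser [4]. Put
$$
p^\flat=(\lambda^\flat,\lambda_0^\flat)=(I+\mathcal A\mathcal A^*)^{-1}p,\qquad [p]^2=\|\mathcal A^*p^\flat\|^2+\|p-p^\flat\|^2=\langle p,\mathcal A\mathcal A^*p^\flat\rangle .
$$

**Lemma 3.1.** There is a quadratic form $W\asymp\|\cdot\|^2$ on $\mathcal W$ with the following property. If $\varepsilon\dot w=\mathcal S_0w-(0,N,0)+f$, with $N$ and $f=(f_x,f_p)$ locally square integrable in time, then
$$
\varepsilon\tfrac d{dt}W(w)+c(\|x\|^2+[p]^2)\le\langle p,f_p\rangle+C\|f\|^2-\langle\lambda,N\rangle+\tfrac1{4L}\|N\|^2 .
$$

*Proof.* Let $W=\frac12\|w\|^2+\beta\langle x,\mathcal A^*p^\flat\rangle$. The operators $\mathcal A^*(I+\mathcal A\mathcal A^*)^{-1}$ and $\mathcal A^*(I+\mathcal A\mathcal A^*)^{-1}\mathcal A$ have norm at most one. For classical solutions this gives
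$$
\begin{aligned}
\varepsilon\dot W\le{}&-\langle Qx,x\rangle+\langle x,f_x\rangle+\langle p,f_p\rangle-\langle\lambda,N\rangle\\
&+\beta\big(-[p]^2+(\|Qx\|+\|f_x\|)[p]+\|x\|^2+\|x\|(\|N\|+\|f_p\|)\big).
\end{aligned}
$$
Apply Young's inequality and choose $\beta$ small. The claim extends to mild solutions by density. ∎

For fixed $T$ we have $\|p\|\le C_T[p]$, so $\mathcal S_0$ generates an exponentially stable semigroup. For the rest of this section, the plant is port-Hamiltonian. We replace the bound $\|p\|\le C_T[p]$ by an inequality of Nash type. As in [10], stabilizability makes the constant independent of the horizon.

**Lemma 3.2.** Let $h\ge1$, and suppose that $B^\top\lambda=b_1+b_2$ outside a set of measure at most $h$. Then
$$
\|p\|+h^{1/2}|\lambda_0|\le C\big(h[p]+h^{-1/2}\|b_1\|_{L^1}+\|b_2\|_{L^2}\big). \tag{3.1}
$$
In particular, with $\mathcal D(w)=\|x\|^2+[p]^2+\int_0^T\phi(\lambda)$, every $w$ satisfies
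$$
\|w\|^2\le C(1+\mathcal D(w))^{5/3},\qquad |\lambda_0|\le C(1+\mathcal D(w))^{2/3}. \tag{3.2}
$$

*Proof.* Extend $\lambda^\flat$ and $v=\mathcal A^*p^\flat$ by zero beyond $T$, and choose $F$ with $A+BF$ Hurwitz. Apply variation of constants, first with $A+BF$ and then with $A$. For any $h'\ge1$ this gives
$$
|\lambda^\flat(\tau)|\le C\int_\tau^\infty e^{-c(s-\tau)}(|v|+|B^\top\lambda^\flat|)\,ds,\qquad
|\lambda^\flat(\tau)|\le C\int_\tau^{\tau+h'}\Big(\frac{|\lambda^\flat|}{h'}+|v|\Big)ds .
$$
Insert the first bound into the second and use Young's convolution inequality. For any splitting $B^\top\lambda^\flat=\beta_1+\beta_2$ we obtain
$$
\|\lambda^\flat\|_{L^2}+h'^{1/2}\|\lambda^\flat\|_{L^\infty}\le C\big(h'\|v\|+h'^{-1/2}\|\beta_1\|_{L^1}+\|\beta_2\|_{L^2}\big).
$$
Put the contribution of the exceptional set into $\beta_1$, and that of $\lambda^\flat-\lambda$ into $\beta_2$. Then $\|\beta_1\|_{L^1}\le\|b_1\|_{L^1}+Ch^{1/2}\|p\|$ and $\|\beta_2\|_{L^2}\le\|b_2\|_{L^2}+C[p]$. Since $\|p-p^\flat\|\le[p]$, taking $h'$ to be a large multiple of $h$ absorbs the term $\|p\|$ and proves (3.1).

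For (3.2), split $B^\top\lambda$ according to whether its modulus exceeds one. Then $\|b_1\|_{L^1}+\|b_2\|^2_{L^2}\le C\mathcal D$ by (2.1). Take $h=1+\mathcal D^{1/3}$. ∎

**Lemma 3.3.** Let $w_1,w_2$ solve (2.2) on $[s,t]$ with continuous signals $x_p=a_1,a_2$. Take $h=T$ or, if both solutions are bounded by $M$, take $h=1+CM^2$. Then, with $\tilde w=w_1-w_2$ and $\eta=c/(\varepsilon h^2)$,
$$
\|\tilde w(t)\|^2\le Ce^{-\eta(t-s)}\|\tilde w(s)\|^2+\frac{Ch^2}\varepsilon\int_s^te^{-\eta(t-t')}|a_1-a_2|^2\,dt'. \tag{3.3}
$$

*Proof.* Apply Lemma 3.1 with $N=\nabla\phi(\lambda_1)-\nabla\phi(\lambda_2)$, for which $|N|^2\le L\,\tilde\lambda\cdot N$ pointwise. By Chebyshev's inequality, neither projection is active outside a set of measure at most $h$. There we have $\tilde\lambda\cdot N=|B^\top\tilde\lambda|^2/\alpha$. Thus (3.1) gives $\|\tilde p\|^2\le Ch^2([\tilde p]^2+\langle\tilde\lambda,N\rangle)$. It follows that $\varepsilon\dot W+ch^{-2}W\le Ch^2|a_1-a_2|^2$. ∎

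Consequently, for each bounded continuous signal $x_p$ on $(-\infty,0]$, equation (2.2) has exactly one bounded solution. It is the limit of the solutions started from zero at times tending to $-\infty$. We call it the *response* to $x_p$.

We shall compare the response with bounded Lipschitz functions $\hat w:(-\infty,0]\to D(\mathcal S_0)$. Define the error and the residual by
$$
\tilde w=w-\hat w,\qquad f=(f_x,f_\lambda,f_0)=\mathcal S_0\hat w-\iota x_p-\varepsilon\dot{\hat w}.
$$
Lemma 3.1 and the convexity of $\phi$ yield
$$
\varepsilon\tfrac d{dt}W(\tilde w)+c(\|\tilde x\|^2+[\tilde p]^2)\le\langle\tilde p,f_p\rangle+C\|f\|^2+\int_0^T\Big(\phi(\hat\lambda)-\phi(\lambda)+\frac{|\nabla\phi(\lambda)|^2}{4L}\Big)d\tau. \tag{3.4}
$$

**Lemma 3.4.** Let $E\ge1$. Suppose that $\|(f_x,f_\lambda)\|\le C$ and $|f_0|^3+\int_0^T\phi(\hat\lambda)\le E$ at all times. Then $\|\tilde w\|^2\le CE^{5/3}$. Moreover, the mean of $|\tilde\lambda_0|$ over any time interval of length at least $\varepsilon E^{2/3}$ is at most $CE^{2/3}$.

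*Proof.* By (2.1), the integrand in (3.4) is at most $\phi(\hat\lambda)-\frac12\phi(\lambda)\le C\phi(\hat\lambda)-c\phi(\tilde\lambda)$. Estimate $\langle\tilde p,f_p\rangle$ by (3.2) and Young's inequality. This gives $\varepsilon\dot W+c\mathcal D(\tilde w)\le CE$.

By (3.2), we have $\varepsilon\dot W\le-E$ whenever $W$ exceeds a large multiple of $E^{5/3}$. As $W$ is bounded on $(-\infty,0]$, it never does. Integration now bounds the mean of $\mathcal D$ by $CE$, and (3.2) gives the second claim. ∎

## 4. Open-loop response to large oscillations

In this section $A$ has the form (2.4). Square roots are principal roots.

### 4.1. The linear response

At very large amplitudes, the bounded term $\nabla\phi$ in (2.2) is of lower order. Without it, the response to $Ve^{\Omega t}z$ is $\Gamma e^{\Omega t}z$, where $\Gamma:\mathbb R^d\to D(\mathcal S_0)$ solves
$$
\varepsilon\Gamma\Omega=\mathcal S_0\Gamma-\iota V. \tag{4.1}
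$$
The solution exists and is unique because $\mathcal S_0$ has no imaginary spectrum. Let $\Gamma_0$ be its $\lambda_0$-component.

**Lemma 4.1.** Consider a sequence with $\varepsilon\to0$ and $T\to\infty$ in one of the following regimes.

(a) $\varepsilon T^{2k}\to\infty$. Put $\ell=\varepsilon^{-1/(2k)}$, $\theta=1$ and $K=P\Omega^{-1/2}$.

(b) $k=1$ and $\varepsilon T^2\to\theta<\infty$. Put $\ell=T$ and $K=\bar Q^{1/2}\kappa(\theta\Omega G)\bar Q^{1/2}$, where $\kappa(s)=\tanh(\sqrt s)/\sqrt s$ and $\kappa(0)=1$.

Then $\ell^{-k}\Gamma_0\to-UK$. If $k=1$, then also $K+K^\top>0$ and $\|\Gamma\|\le C\ell^{3/2}$, and the $\lambda$-component of $\Gamma z$ has $L^1$-norm at most $C\ell^2|z|$.

*Proof.* Complexify, and take $|z|=1$ with $\Omega z=\mathrm i\omega z$. Since $A$ is invertible, $\omega\ne0$. By conjugation we may assume $\omega>0$. With $\sigma=\mathrm i\varepsilon\omega$, the components of $\Gamma z$ satisfy
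$$
x'=Ax+\sigma\lambda,\qquad \lambda'=-A^\top\lambda+(Q+\sigma)x,\qquad x(0)=Vz+\sigma\lambda_0,\qquad \lambda(T)=0.
$$

*Step 1: energy.* For small $\varepsilon$, the function $F=-\operatorname{Re}((1-\mathrm i)\lambda^*x)$ satisfies
$$
-F'=x^*(Q-\varepsilon\omega)x+\varepsilon\omega|\lambda|^2\ge c(|x|^2+\varepsilon|\lambda|^2)\ge c\sqrt\varepsilon F. \tag{4.2}
$$
Moreover, $F(T)=0$ and $F(0)\le C|V^\top\lambda_0|$. Put $N=\|x(\ell\,\cdot)\|_{L^2}+\ell^{-k}\|\lambda(\ell\,\cdot)\|_{L^2}$. Then
$$
\ell N^2\le CF(0)\le C|V^\top\lambda_0|. \tag{4.3}
$$
In regime (b) this uses the bound $|\lambda(\tau)|\le C\int_\tau^T|x|$, which holds whenever $k=1$.

*Step 2: compactness.* The part of $\lambda$ belonging to eigenvalues with negative real part is bounded by $C\|x\|\le C\ell^{1/2}N$. Next, let $v_1,\dots,v_j$ be a Jordan chain of $A$ at an eigenvalue $\mathrm i\omega'$, with $v_1$ the eigenvector. We choose the chains compatibly with (2.4). The functions $m_l=e^{-\mathrm i\omega'\tau}v_l^*\lambda$ satisfy $m_l'=-m_{l-1}+b_l$, where $m_0=0$ and $b_l=e^{-\mathrm i\omega'\tau}v_l^*(Q+\sigma)x$. Let $\mathcal I$ denote integration from $0$. Locally uniformly in $y$,
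$$
\frac{m_l(\ell y)}{\ell^k}=\sum_{q=1}^l\frac{(-y)^{l-q}}{(l-q)!}\,\frac{m_q(0)}{\ell^{k-l+q}}+\frac{(-1)^{l-1}}{\ell^{k-l}}\,\mathcal I^l[b_1(\ell\,\cdot)](y)+O(\ell^{l-k-1}N). \tag{4.4}
$$
For $l=j$, all terms other than the polynomial are $O(N)$ in $L^2(0,1)$. Hence its coefficients are $O(N)$, that is, $|m_q(0)|\le C\ell^{k-j+q}N$. The case $j=k$, $q=1$ gives $|V^\top\lambda_0|\le C\ell N$. By (4.3), $N\le C$ and $F(0)\le C\ell$.

It follows that (4.4) tends to zero for $l<j$. For $l=j$, it converges locally uniformly along a subsequence. If $j<k$, we are in regime (a), and the limit is a polynomial in $L^2(0,\infty)$, hence zero. Only the components with $l=j=k$ survive, so
$$
\ell^{-k}\lambda(\ell y)=Ue^{\Omega\ell y}\mu(y)+o(1)
$$
with a continuous function $\mu$. Variation of constants for $x$, together with (2.5) and averaging, gives
$$
x(\ell y)=Ve^{\Omega\ell y}\xi(y)+o(1),\qquad \xi=z+\mathrm i\omega\theta\bar M\,\mathcal I^k\mu .
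$$
Averaging in (4.4) gives $\mu^{(k)}=(-1)^{k-1}\bar Q\xi$. In addition, $\xi\in L^2(0,\infty)$ in (a), and $\mu(1)=0$ in (b).

*Step 3: the limit.* Pass to $\bar Q^{1/2}\xi$ and $\bar Q^{-1/2}\mu$, and diagonalize $G$. This leaves the scalar problems
$$
\xi^{(k)}=s\mu,\qquad \mu^{(k)}=(-1)^{k-1}\xi,\qquad \xi'(0)=\dots=\xi^{(k-1)}(0)=0,
$$
where $s$ is an eigenvalue of $\mathrm i\omega\theta G$. In (b), the solution has $\mu(0)=-\kappa(s)\xi(0)$.

For (a), note that $\nu^{2k}=(-1)^{k-1}s$ has no imaginary root when $s\notin(-\infty,0]$. Let $\nu_1,\dots,\nu_k$ be the roots in the left half-plane. The product $\prod(-\nu_j)$ has square $s$ and is positive for $s>0$, so it equals $\sqrt s$. Since $\xi\in L^2$, we have $\prod(\partial_y-\nu_j)\xi=0$. Evaluation at $y=0$ gives $\mu(0)=-s^{-1/2}\xi(0)$. In both regimes the original limit therefore satisfies $\mu(0)=-Kz$, whatever the subsequence.

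*Step 4: the case $k=1$.* The functions $s^{-1/2}$ and $\kappa(s)=\sum_{j\ge0}2/(s+(j+\frac12)^2\pi^2)$ have positive real part at the relevant points of the imaginary axis. Thus $K+K^\top>0$. By (4.2), $\int_\tau^T|x|^2\le C\ell e^{-c\tau/\ell}$. Summing over intervals of length $\ell$ gives $|\lambda(\tau)|\le C\int_\tau^T|x|\le C\ell e^{-c\tau/\ell}$. The remaining bounds follow. ∎

### 4.2. The saturated response

Now let $k=1$. When the amplitude is at most of order $\min\{T,\varepsilon^{-1/2}\}$, the term $\nabla\phi$ cannot be neglected. It averages to the dry friction $\partial\psi$.

**Lemma 4.2.** Let $\theta\ge0$ and $0<Y<\infty$. For every $z\in\mathbb R^d$, the problem
$$
\mu'=\bar Q\xi,\qquad \xi'=\theta\bar M\Omega\mu+\zeta,\qquad \zeta\in\partial\psi(\mu),\qquad \xi(0)=z,\quad \mu(Y)=0 \tag{4.5}
$$
has a unique Lipschitz solution $(\xi,\mu)$. It vanishes for $y\ge C|z|$, with $C$ independent of $\theta$ and $Y$. The map $\Lambda(z)=-\mu(0)$ vanishes exactly at $z=0$, and for some $c_\Lambda>0$,
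$$
(\Lambda(z)-\Lambda(z'))\cdot(z-z')\ge c_\Lambda|\Lambda(z)-\Lambda(z')|^2. \tag{4.6}
$$

*Proof.* The matrix $\bar M\Omega$ is skew. Hence the form $\mathfrak a(\mu,\nu)=\int_0^Y(\bar Q^{-1}\mu'\cdot\nu'+\theta\bar M\Omega\mu\cdot\nu)$ is bounded and coercive on $\{\nu\in H^1:\nu(Y)=0\}$. A variational inequality with such a form and a continuous convex functional is uniquely solvable [9, Chapter I]. So there is a unique $\mu$ with
$$
\mathfrak a(\mu,\nu-\mu)+\int_0^Y(\psi(\nu)-\psi(\mu))+z\cdot(\nu-\mu)(0)\ge0\quad\text{for all }\nu .
$$
Since $\int\psi$ is continuous on $L^2$, this is equivalent to (4.5). The solution is Lipschitz because $\zeta$ is bounded.

The difference of two solutions satisfies $(\tilde\mu\cdot\tilde\xi)'\ge\tilde\xi\cdot\bar Q\tilde\xi$. Thus
$$
-\tilde\mu(0)\cdot\tilde\xi(0)\ge c\int_0^Y|\tilde\xi|^2\ge\frac cY|\tilde\mu(0)|^2 .
$$
This proves (4.6). Comparison with the zero solution shows that $\Lambda(z)=0$ forces $\xi=0$, and so $z=0$.

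Finally, $F=-\mu\cdot\xi$ satisfies $F(Y)=0$ and $-F'\ge c(|\xi|^2+|\mu|)\ge cF^{2/3}$. Also,
$$
|\mu(0)|^{3/2}\le C\int_0^Y|\mu|^{1/2}|\xi|\le CF(0)\le C|z||\mu(0)|.
$$
Hence $F(0)\le C|z|^3$, and $F$ vanishes for $y\ge C|z|$. So do $\xi$ and $\mu$. ∎

Write $z=U^\top x_p$. We consider Lipschitz signals satisfying
$$
|x_p-Vz|\le c_0,\qquad |\dot z-\Omega z|\le c_0. \tag{4.7}
$$
We fix $c_0$ so large that every trajectory with $|\dot x_p-Ax_p|\le1+\sup|\nabla\phi|$ satisfies (4.7) eventually. If such a trajectory is bounded on $(-\infty,0]$, it then satisfies (4.7) throughout. This choice is possible because $x_p-Vz$ is the exponentially stable component.

**Theorem 4.3.** Let $k=1$. Consider a sequence with $\varepsilon\to0$, $T\to\infty$ and $R\to\infty$, and signals on $(-\infty,0]$ satisfying (4.7) and $|x_p|\le R$. Along a subsequence, there are numbers $r\asymp R$ and $a\to\infty$, a bounded Lipschitz function $Z$, and a map $\Lambda$, such that the responses satisfy
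$$
r^{-1}e^{-\Omega rs}z(rs)\to Z(s)\quad\text{locally uniformly},
$$
$$
a^{-1}\lambda_0(rs)+Ue^{\Omega rs}\Lambda(Z(s))\to0\quad\text{locally in measure}. \tag{4.8}
$$
The map $\Lambda$ satisfies (4.6) and vanishes exactly at the origin. Here and in the proof, constants may depend on the sequence.

*Proof.* For any $r\asymp R$, the first convergence follows from (4.7) and the Arzelà–Ascoli theorem. After passing to a subsequence, one of two cases occurs.

*Case 1: $R/\min\{T,\varepsilon^{-1/2}\}\to\infty$.* We may assume one of the regimes of Lemma 4.1, so that $R/\ell\to\infty$. Take $\hat w=\Gamma z$. By (4.1), its residual is
$$
f=\iota(Vz-x_p)-\varepsilon\Gamma(\dot z-\Omega z).
$$
This is bounded, and $\int\phi(\hat\lambda)\le CR\ell^2$. Lemma 3.4 applies with $E=CR\ell^2$, and $\varepsilon E^{2/3}=O(R^{2/3})$. On intervals of length $R$, the mean of $|\lambda_0-\Gamma_0z|$ is therefore at most $C(R\ell^2)^{2/3}=o(R\ell)$. The claim follows with $r=R$, $a=R\ell$ and $\Lambda=K$.

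*Case 2: $R\le C\min\{T,\varepsilon^{-1/2}\}$.* If $T/R$ is bounded, put $r=T$ and $Y=1$. If $T/R\to\infty$, put $r=R$, and fix $Y$ so large that the solutions of (4.5) with $|z|\le\sup|Z|$ vanish near $Y$. We may assume that $\varepsilon r^2\to\theta<\infty$. Let $a=r^2$, and take $\Lambda$ from Lemma 4.2. Lemma 3.4 with $\hat w=0$ gives $\|w\|^2\le Cr^5$.

*Step 1: an approximate solution.* Fix $s_0\le0$. Let $(\xi,\mu)$ solve (4.5) with $z=Z(s_0)$, extended by zero. Choose a matrix $\Xi$ with
$$
A^\top\Xi+\Xi\Omega=QV-U\bar Q .
$$
It exists by the Fredholm alternative. Indeed, every solution of $AX=X\Omega$ has the form $VX_0$ with $X_0$ commuting with $\Omega$, and then $\operatorname{tr}X_0^\top(V^\top QV-\bar Q)=0$.

With $\Theta=e^{\Omega(t+\tau)}$ and $y=\tau/r$, define
$$
\hat x=rV\Theta\xi(y),\qquad \hat\lambda=r^2U\Theta\mu(y)+r\min\{1,T-\tau\}\,\Xi\Theta\xi(y),\qquad \hat\lambda_0=\hat\lambda|_{\tau=0}.
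$$
Then $\hat w\in D(\mathcal S_0)$ and $\|\tilde w\|^2\le Cr^5$. The residuals $f_x$ and $f_\lambda$ are supported in $[0,Yr]$. By the choice of $\Xi$, we have $f_x=O(1)$ except on $[T-1,T]$, where $f_x=O(r)$. On the time window $I=[rs_0-\sqrt r,rs_0]$,
$$
f_\lambda=V\Theta\xi'-\theta U\Theta\Omega\mu+o(1),\qquad f_0=o(r),
$$
uniformly. Put
$$
\mathcal E=\|\tilde x\|^2+[\tilde p]^2+\int_{Yr}^T\phi(\lambda),\qquad \mathcal J=\int_0^{Yr}\big(\tilde\lambda\cdot f_\lambda+\phi(\hat\lambda)-\phi(\lambda)\big).
$$
In (3.4), use $|\nabla\phi|\le C$ on $[0,Yr]$ and $|\nabla\phi|^2\le2L\phi$ elsewhere. On $I$ we obtain
$$
\varepsilon\dot W+c\,\mathcal E\le\mathcal J+o(r)|\tilde\lambda_0|+O(r^2). \tag{4.9}
$$
Since $\tilde\lambda=\lambda$ beyond $Yr$, inequality (3.1) with $h=Yr$ gives
$$
|\tilde\lambda_0|\le C(r^{1/2}\mathcal E^{1/2}+\mathcal E/r). \tag{4.10}
$$

*Step 2: the term $\mathcal J$.* The bound on $\|\tilde w\|$ gives $\mathcal J\le Cr^3$. Thus $\mathcal J$ is absorbed by the left side of (4.9) when $\mathcal E\ge Mr^3$, for a large fixed $M$. We claim that $\mathcal J\le o(r^3)$ uniformly at the remaining times.

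Take any sequence of such times, and set $\nu(y)=r^{-2}\Theta^\top V^\top\tilde\lambda^\flat(ry)$. Then $\nu'=-r^{-1}\Theta^\top V^\top(\mathcal A^*\tilde p^\flat)(ry)$, so $\nu$ is bounded in $H^1(0,Y)$. Along a subsequence it converges uniformly to some $\nu_\infty$. The stable component $(I-UV^\top)\tilde\lambda^\flat$ and the difference $\tilde\lambda-\tilde\lambda^\flat$ have $L^2$-norm at most $C[\tilde p]=O(r^{3/2})$. Hence
$$
\|\tilde\lambda-r^2U\Theta\nu\|_{L^1(0,Yr)}=O(r^2).
$$
By (2.1), (4.5) and averaging,
$$
r^{-3}\mathcal J\to\int_0^Y\big(\nu_\infty\cdot\zeta+\psi(\mu)-\psi(\mu+\nu_\infty)\big)dy\le0,
$$
because $\zeta\in\partial\psi(\mu)$. This proves the claim.

*Step 3: conclusion.* Now (4.9) and (4.10) give $\varepsilon\dot W+c\mathcal E\le o(r^3)$ on $I$. Since $\varepsilon W=O(r^3)$ and $|I|\to\infty$, the mean of $\mathcal E$ over $I$ is $o(r^3)$. By (4.10), the mean of $|\tilde\lambda_0|$ is $o(r^2)$.

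Let $\Delta(s)$ be the modulus of the expression in (4.8), truncated at one. As $\Lambda\circ Z$ is continuous, the mean of $\Delta$ over $[s_0-r^{-1/2},s_0]$ tends to zero for every $s_0$. Integrate in $s_0$ and use dominated convergence. This gives $\Delta\to0$ in $L^1_{\rm loc}$. ∎

## 5. Closed loop: stability and instability for long horizons

### 5.1. Port-Hamiltonian plants

Let the plant be port-Hamiltonian. For a bounded Lipschitz signal $x_p$ on $(-\infty,0]$ with response $w$, define the amplitude and the defect by
$$
R=\sup|x_p|,\qquad \gamma=\dot x_p-Ax_p-\nabla\phi(\lambda_0).
$$
If $A$ is Hurwitz, we read (4.7) with $z=0$.

**Lemma 5.1.** There are $R_0,\delta>0$ such that the following holds whenever $\varepsilon,1/T\le\delta$. If $x_p$ satisfies (4.7) and $|\gamma|\le\delta$ almost everywhere on $\{|x_p|\ge\delta R\}$, then $R\le R_0$.

*Proof.* The Hurwitz case is immediate. Otherwise, suppose that there are counterexamples with $\delta\to0$ and $R\to\infty$. Shift time so that $|x_p(0)|\ge R/2$, and apply Theorem 4.3. Then $Z(0)\ne0$, and $\mu_0=-\Lambda(Z)$ is bounded and Lipschitz.

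The derivative of $r^{-1}e^{-\Omega rs}z(rs)$ is $e^{-\Omega rs}U^\top(\nabla\phi(\lambda_0)+\gamma)(rs)$. The defect tends to zero on compact subsets of $\{Z\ne0\}$. There Lemma 2.3 gives
$$
\dot Z\in\partial\psi(\mu_0).
$$
This also holds almost everywhere on $\{Z=0\}$, where $\dot Z=\mu_0=0$.

We use $\psi(\mu_0)$ as a Lyapunov function, in the manner of Krasovskii. The chain rule and (4.6) give
$$
\tfrac d{ds}\psi(\mu_0)=\dot Z\cdot\dot\mu_0\le-c_\Lambda|\dot\mu_0|^2.
$$
Thus $\dot\mu_0\in L^2(-\infty,0)$ and $\psi(\mu_0(s))\ge\psi(\mu_0(0))>0$. Now integrate $\frac d{ds}(Z\cdot\mu_0)=\psi(\mu_0)+Z\cdot\dot\mu_0$ over $[-S,0]$. We get $S\,\psi(\mu_0(0))\le C(1+\sqrt S)$, which fails for large $S$. ∎

**Lemma 5.2.** For every $R_0$ there is $\delta>0$ such that the following holds whenever $\varepsilon,1/T\le\delta$. If $R\le R_0$ and $|\gamma|\le\delta R$, then $R=0$.

*Proof.* Constants may depend on $R_0$. By Lemma 3.4 with $\hat w=0$, the response and the steady states $w^\star(a)$, $|a|\le R_0$, are bounded independently of $\varepsilon$ and $T$. So (3.3) applies with $h\le C$. Comparison with zero gives $\|w^\star(a)\|\le C|a|$ and $\|w\|\le CR$, and hence $|\dot x_p|\le CR$. Comparison with the steady state $w^\star(x_p(t))$, for fixed $t$, gives
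$$
\|w(t)-w^\star(x_p(t))\|\le C\varepsilon R.
$$

The convex function $\vartheta_T$ has the continuous subgradient $-\lambda_0^\star$, so it is $C^1$. Moreover, $c|a|^2\le\vartheta_1(a)\le\vartheta_T(a)\le C|a|^2$. The Pontryagin Hamiltonian
$$
\mathfrak h=\lambda^\star\cdot Ax^\star+\phi(\lambda^\star)-\tfrac12x^{\star\top}Qx^\star
$$
is constant in $\tau$, so $T|\mathfrak h|\le C\|w^\star(a)\|^2\le C|a|^2$. Evaluating it at $\tau=0$ and using (2.1), we obtain
$$
\tfrac d{dt}\vartheta_T(x_p)=-\lambda_0^\star(x_p)\cdot\big(Ax_p+\nabla\phi(\lambda_0)+\gamma\big)\le-\tfrac12x_p^\top Qx_p+C(T^{-1}+\varepsilon+\delta)R^2.
$$
Gronwall's inequality on $(-\infty,0]$ gives $R^2\le C\delta R^2$. For small $\delta$, this forces $R=0$. ∎

**Theorem 5.3.** Let Assumption 2.1 hold, and let the plant be port-Hamiltonian. There are $\varepsilon^\star,T^\star,\delta^\star>0$, depending only on $(A,B,Q,\alpha,\mathbb U)$, such that the origin of (2.2)–(2.3) is globally asymptotically stable in $\mathbb R^n\times\mathcal W$ whenever
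$$
\varepsilon\le\varepsilon^\star,\qquad T\ge T^\star,\qquad |g(x)|\le\delta^\star\min\{1,|x|\}.
$$

*Proof.* Choose $R_0$ and $\delta\le1$ so that both lemmas apply. Put $\varepsilon^\star=1/T^\star=2\delta^\star=\delta$, and fix admissible $\varepsilon$, $T$ and $g$. By the two lemmas, the only bounded closed-loop solution on $(-\infty,0]$ is zero.

We first show that every forward solution is bounded. After a time shift, (4.7) holds for $t\ge0$. Extend the signal to $t<0$ by $x_p(t)=x_p(0)+V(e^{\Omega t}-I)z(0)$, which preserves (4.7). Let $w^\circ$ be its response, continued to $t>0$. By (3.3) with $h=T$, we have $w-w^\circ\to0$. So the defect computed from $w^\circ$ is at most $\delta$ after some time $t_1$.

If $x_p$ were unbounded, then for large $t_2$ the amplitude $R=\sup_{t\le t_2}|x_p|$ would exceed both $R_0$ and $\delta^{-1}\sup_{t\le t_1}|x_p|$. This contradicts Lemma 5.1. Hence $x_p$ is bounded, and so is $w$ by (3.3).

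Next, consider uniformly bounded solutions on intervals $[-t_j,0]$ with $t_j\to\infty$. Their plant components are equi-Lipschitz, so a subsequence converges locally uniformly. By (3.3), the optimizer states converge to the response to the limit signal. The limit is a bounded closed-loop solution on $(-\infty,0]$, and is therefore zero. Thus the states at time $0$ tend to zero.

Applied to the translates of one solution, this proves global attractivity. If the origin were unstable, solutions with initial states tending to zero would reach some fixed norm at first times $t_j$. Gronwall's inequality forces $t_j\to\infty$, which contradicts the preceding paragraph. ∎

### 5.2. All other plants

If $A$ has an eigenvalue with positive real part, boundedness of the input implies that unbounded solutions exist for all $\varepsilon$ and $T$. It remains to treat Jordan blocks.

**Theorem 5.4.** Let Assumption 2.1 hold and let $g=0$. Suppose that the spectrum of $A$ lies in the closed left half-plane, and that the largest Jordan block on the imaginary axis has size $k\ge2$. There are $\varepsilon_0,\theta_0>0$ such that the closed loop has an unbounded solution whenever
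$$
\varepsilon\le\varepsilon_0\quad\text{and}\quad\varepsilon T^{2k}\ge\theta_0 .
$$

*Proof.* We construct a Chetaev function for the averaged motion.

*Step 1: an inequality of Kato type.* Let $\varsigma=(-1)^{k-1}$, $\mu\ne0$ and $\zeta\in\partial\psi(\mu)$. The integral formula for the square root gives
$$
\zeta\cdot(\varsigma\Omega)^{1/2}\mu=\frac1{2\sqrt\pi}\int_0^\infty\big(\psi(\mu)-\zeta\cdot e^{-\varsigma\Omega t}\mu\big)\,t^{-3/2}dt .
$$
The bracket is nonnegative because $\psi$ is invariant. Its mean is $\psi(\mu)>0$ because $\Omega$ is invertible. So the integral is positive. By compactness and homogeneity, there is $\delta_1>0$ such that
$$
\zeta\in\partial\psi(0),\quad \zeta\cdot\mu\ge\psi(\mu)-\delta_1|\mu|\qquad\Longrightarrow\qquad\zeta\cdot(\varsigma\Omega)^{1/2}\mu\ge c|\mu|. \tag{5.1}
$$
The real matrix $X=-(\varsigma\Omega)^{1/2}\Omega^{-1/2}P$ is invertible, commutes with $\Omega$, and satisfies $X^\top=\varsigma X$. Define
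$$
\chi(x_p)=\tfrac12\sum_{j=1}^k(-1)^{j-1}Xz_j\cdot z_{k+1-j}.
$$

*Step 2: a family of solutions.* Let $\delta$ be a small multiple of $\delta_1$. By Lemma 4.1(a), there are $\varepsilon_0,\theta_0$ such that
$$
\|\sqrt\varepsilon\,\Gamma_0+UP\Omega^{-1/2}\|\le\delta \tag{5.2}
$$
in the stated range. Fix such $\varepsilon$ and $T$. Consider solutions starting at a time $t_0\ge1$ with $|z_j|\le t_0^{k+1-j}$, $x_r=0$ and $w=\Gamma z_1$.

Since the input is bounded, (2.4) gives $|z_j|\le Ct^{k+1-j}$ and $|x_r|\le Ct^{k-1}$ for $t\ge t_0$. By (4.1), the difference $\tilde w=w-\Gamma z_1$ solves $\varepsilon\dot{\tilde w}=\mathcal S_0\tilde w+O(t^{k-1})$. The semigroup is exponentially stable, so
$$
\lambda_0=\Gamma_0z_1+O(t^{k-1}), \tag{5.3}
$$
with a constant that depends on $\varepsilon$ and $T$ but not on $t_0$.

*Step 3: growth of $\chi$.* Fix a small $\eta>0$. We claim that, for all sufficiently large $r$, all these solutions with $t_0\le r$ satisfy
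$$
\chi(x_p(r))\ge\eta r^{k+1}\quad\Longrightarrow\quad\chi(x_p(2r))\ge\eta(2r)^{k+1}. \tag{5.4}
$$
Suppose that this fails along a sequence $r\to\infty$. By (2.4), along a subsequence,
$$
r^{-(k+1-j)}e^{-\Omega rs}z_j(rs)\to Z^{(j-1)}(s)\quad\text{uniformly on }[1,2],
$$
and $Z^{(k)}$ is the weak limit of $e^{-\Omega rs}U^\top\nabla\phi(\lambda_0(rs))$. The functions $r^{-k-1}\chi(x_p(rs))$ converge to a function $\bar\chi$ whose derivative telescopes to $XZ\cdot Z^{(k)}$.

By (5.2) and (5.3), Lemma 2.3 applies with $a=r^k/\sqrt\varepsilon$, $\mu_0=-P\Omega^{-1/2}Z$ and $\beta=\delta|Z|$. Since $XZ=(\varsigma\Omega)^{1/2}\mu_0$, implication (5.1) gives $\bar\chi'\ge c|Z|$. We also have $\bar\chi(1)\ge\eta$ and $\bar\chi(2)\le2^{k+1}\eta$. Therefore
$$
\bar\chi\ge\eta\ \text{ on }[1,2],\qquad\int_1^2|Z|\le C\eta .
$$
Divide $[1,2]$ into intervals of length $\rho=1/\lceil\eta^{-1/k}\rceil$. On one of them, the mean of $|Z|$ is at most $C\eta$. As $|Z^{(k)}|\le C$, Taylor's formula and the equivalence of norms on polynomials give, on that interval,
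$$
|Z^{(j)}|\le C\rho^{-j}(\eta+\rho^k)\le C\eta\rho^{-j}\qquad(j<k).
$$
Hence $\eta\le\bar\chi\le C\eta^2\rho^{1-k}\le C\eta^{1+1/k}$ there, with $C$ independent of $\eta$. This is false for small $\eta$, which proves (5.4).

Finally, take a unit vector $v$ and a large $t_0$. Start with $z_1=t_0^kv$, $z_k=t_0Xv/|Xv|$, and all other plant coordinates zero. Then $\chi=|Xv|\,t_0^{k+1}\ge\eta t_0^{k+1}$ for small $\eta$. Iterating (5.4) shows that the solution is unbounded. ∎

Together, the two theorems answer the question of the introduction.

**Corollary 5.5.** Let Assumption 2.1 hold and let $g=0$. For every sufficiently small fixed $\varepsilon>0$, the following are equivalent.

1. The plant is port-Hamiltonian.
2. The closed loop is globally asymptotically stable for all sufficiently large $T$.
3. There are arbitrarily large $T$ for which all closed-loop solutions are bounded.

## 6. Examples and comparison with time-scale separation

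**Example 6.1.** The prediction model in [15, Section 6] is $\ddot q+q=u$, with $Q=I$ and $\mathbb U=[-0.5,0.7]$. Theorem 5.3 applies to this linear plant. Here $U=V=P=I$ and $\Omega=A$. Lemma 4.1(a) gives $\Gamma_0\sim-(\varepsilon A)^{-1/2}$, which is half-order integration with a phase lag of $\pi/4$.

**Example 6.2.** Consider the controllable cascade
$$
\ddot q_1+q_1=q_2,\qquad \ddot q_2+\omega^2q_2=u,\qquad\omega>0.
$$
If $\omega\ne1$, the eigenvalues are simple, and one speed is globally stabilizing for all long horizons. If $\omega=1$, then $k=2$. For small $\varepsilon$, global stability then requires a speed $1/\varepsilon>T^4/\theta_0$.

We now verify the three statements about [15] made in the introduction. Let $A$ have an imaginary eigenvalue with eigenvector $v$. Testing with $x=\tau e^{A\tau}v$ gives $\|\mathcal A^{-1}\|\ge cT$.

*The threshold.* In the notation of [15], the proof of Theorem 5.4 there gives $\varepsilon^\star\le\eta/\gamma$. The constants constructed in that paper satisfy $\eta\le C\|\mathcal A^{-1}\|^{-2}$ and $\gamma\ge c\|\mathcal A^{-1}\|^2$. The resulting threshold is $O(T^{-4})$.

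*The global hypothesis.* The global version of [15, Assumption 5.1] requires functions $\vartheta\in C^1$ and $\psi_p\ge c|x|^2$ such that, with $u$ the exact MPC feedback,
$$
\nabla\vartheta\cdot(Ax+Bu(x))\le-\psi_p,\qquad |B^\top\nabla\vartheta|^2\le C\psi_p.
$$
As $u$ is bounded, $\nabla\vartheta\cdot Ax\le-\psi_p+C\psi_p^{1/2}<0$ for large $|x|$. This is impossible along a large periodic orbit of $\dot x=Ax$.

*The convergence rate.* Suppose that all solutions of (2.2) with $x_p=0$ satisfy $\|w(t)\|\le Me^{-\eta t}\|w(0)\|$. Since $\nabla\phi$ is bounded, scaling up the initial state gives the same estimate for $e^{t\mathcal S_0/\varepsilon}$.

For $0\le s\le\frac12\lambda_{\min}(Q)$, the smallest eigenvalue of $\mathcal A(Q-s)^{-1}\mathcal A^*$ is positive, continuous in $s$, and at most $CT^{-2}$. For large $T$ it therefore equals $s$ at some $s\le CT^{-2}$. Then $-s$ is an eigenvalue of $\mathcal S_0$, so $\eta\le C/(\varepsilon T^2)$. By Lemma 3.3, this order is attained for port-Hamiltonian plants. Theorem 5.3 thus covers optimizers whose global time constant exceeds the periods of the plant by an arbitrarily large factor.

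## 7. Conclusion

For stabilizable linear plants with invertible system matrix, positive definite quadratic cost and box constraints, port-Hamiltonian structure is exactly what allows the controller of [15] to be globally stabilizing at one high speed for all long horizons. The optimizer need not track the optimal feedback at large amplitudes, because its averaged response remains monotone.

We have not obtained explicit thresholds. The results also leave open non-quadratic costs, strongly nonlinear plants such as the Duffing oscillator of [15], and zero eigenvalues of $A$. For the last case, estimate (4.2) no longer confines the response to an initial part of the horizon, so a different argument is needed.
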